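# Learning Hidden Hierarchies of Any Depth from Linearly Mixed Reinforcement

Claude

*Autonomous unpublished manuscript*

**Abstract.** Part I reviews what is known about learning a complex concept with the help of simpler ones. Part II shows that the simpler concepts need not be ordered, named, or separately reinforced. Suppose the target is computed by an unknown Boolean circuit of bounded fan-in. Suppose also that each gate is an unknown linear combination of the mean reinforcements of $d$ tasks, with polynomially bounded coefficients and sufficiently small inverse-polynomial error. The main theorem is that the target can then be learned in polynomial time, under any distribution of stimuli, from one noisy bit of reinforcement per trial. The bound has no further dependence on the size or depth of the circuit. A second theorem covers multilayer perceptrons of polynomial weight and depth, provided the whole reinforcement vector is observed and the error bound holds for every stimulus. Finally, $s$ random tasks suffice for a circuit of $s$ gates, while under a subexponential pseudorandomness assumption some positive power of $s$ is necessary.

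The article has two parts. In the first I recall a question left open by Suppes (1989), concerning reinforcement that is neither minimal nor complete, and describe the closest later work. In the second I define a broad class of such reinforcement schemes, give axioms for a learning model, and bound its rate of learning. Theorems 1 and 2 are due to others. Theorems 3 to 6 are, as far as I know, new.

## I. Survey of the Problem

### 1. Two Extremes of Reinforcement

Suppes (1969) showed how a finite automaton can be acquired by conditioning when every internal state is reinforced. Suppes (1989) turned to register machines and to the opposite extreme, where the learner hears only whether its final answer was right. His learner builds programs at random, and its chance of building a given program falls exponentially with the length.

He concluded that a realistic rate calls for a carefully arranged hierarchy of small tasks. He also pointed out that fully determinate reinforcement amounts to such a hierarchy, and that little was understood about the forms of feedback in between.

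The slowness at the lower extreme cannot be blamed on his particular learner.

**THEOREM 1** (Valiant, 1984; Goldreich, Goldwasser, & Micali, 1986). *If cryptographic pseudorandom generators exist, circuits of polynomial size cannot be learned in polynomial time from their final outputs, even for uniformly distributed stimuli.*

### 2. Taught Hierarchies

At the upper extreme the hierarchy works as Suppes expected.

**THEOREM 2** (Rivest & Sloan, 1994). *Suppose a teacher supplies labeled examples of each gate of a circuit of fan-in two, prerequisites first. Then under any distribution the circuit can be learned in polynomial time by a learner that never answers wrongly and, with high probability, seldom abstains.*

Results on learning from chains of thought are of the same kind (Malach, 2024; Joshi et al., 2025). In each case somebody has divided the computation into steps and shows the learner the value of each step.

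### 3. Untaught Hierarchies

The closest result I know is that of Daniely (2026). Each stimulus comes with many labels, and each label is a simple function of the stimulus or of labels lower in an unknown order. He proves that layerwise training of a residual network learns them all. In his "brain dump" example the labels are random functions of single layers of a hidden circuit. The order is hidden, but the labels are exact and themselves form a hierarchy. His theorem concerns a standard kind of training algorithm, which mine do not.

Boix-Adserà (2024) assumes that the intermediate results of a computation are unknown linear functions of an observed vector. Under this *linear representation hypothesis* he learns decision trees. My hypothesis is essentially his, applied to general circuits. In the main theorem, however, the vector is never observed.

Targets that add together contributions from all levels have been studied for special distributions and special architectures (Abbe et al., 2021; Allen-Zhu & Li, 2023). The requirement that tasks span a shared representation appears in the theory of transfer learning, where it is used to bound the number of examples rather than the computation (Tripuraneni, Jordan, & Jin, 2020).

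These results leave open the case in which the circuit and the distribution are arbitrary, the reinforcement is noisy, and every task mixes all levels of the circuit in unknown proportions. In that case there need be no easy task with which to begin.

## II. Learning Theory for Mixed Reinforcement

### 1. Hierarchies and Reinforcement Schemes

A stimulus is a vector $x\in\{-1,1\}^n$ of features. Stimuli are drawn independently from an arbitrary unknown distribution, and "every stimulus" means every stimulus of positive probability. For a vector or a polynomial, $|\cdot|$ denotes the sum of the absolute values of the coefficients. For a set $G$ of stimuli, $\|r\|_G^2=E[1_G\,r^2]$. Throughout, $k,B,W$ are positive integers and $0<\varepsilon,\delta<1/2$.

**DEFINITION 1.** *Let $g_1,\dots,g_{n+s}$ be functions from stimuli to $\{-1,1\}$. The first $n$ are the features, the others are the **gates**, and the last is the **target** $f$.*

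*(i) They form a **polynomial hierarchy** of order $k$ and weight $W$ if each gate satisfies $g_j=h_j(g_1,\dots,g_{j-1})$ for a polynomial $h_j$ of degree at most $k$ with $|h_j|\le W$.*

*(ii) They form a **perceptron hierarchy** of weight $W$ if each gate satisfies $g_j\,h_j(g_1,\dots,g_{j-1})\ge1$ for a polynomial $h_j$ of degree at most one with $|h_j|\le W$.*

*Features have depth zero. The depth of a gate is the least positive integer exceeding the depths of the variables occurring in $h_j$.*

Every circuit of fan-in $k$ is a polynomial hierarchy of order $k$ and weight $2^k$. A register program that halts within $T$ steps unfolds into a circuit of fan-in two, of size polynomial in $n$, $T$, and the length of the program. Thus (i) includes all feasible computation on stimuli of a given length.

**DEFINITION 2.** *A **reinforcement scheme** with $d$ tasks is a function $z$ from stimuli to $[-1,1]^d$, where by convention $z_1=1$, the next $n$ coordinates are the features, and $z_d=f$. The scheme **spans** the hierarchy with bound $B$ and error $\eta$ if for every $j$ there is a vector $a_j$ with*
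$$|a_j|\le B,\qquad E(a_j\cdot z-g_j)^2\le\eta^2 .$$
*It spans **uniformly** if moreover $|a_j\cdot z-g_j|\le\eta$ for every stimulus.*

For the features and the target, I take $a_j$ to be the appropriate coordinate vector.

On a *single-bit trial* the learner receives a stimulus $x$, an independent and uniformly chosen task number $i$, and a reinforcement $e\in\{-1,1\}$ with
$$E[e\mid x,i]=z_i(x).$$
The learner knows $n,d,k,B,W$. It does not know the gates, their number, their wiring, the vectors $a_j$, or the function $z$. The tasks may also depend on arbitrarily complicated matters unrelated to the hierarchy, as long as the spanning condition holds.

A teacher who shared a code with the learner could simply spell out the circuit one bit at a time. No such agreement is available here, because one learner must succeed for every spanning scheme.

If the learner can evaluate a function $\psi(x)\in[-1,1]$, then $d\,e\,\psi(x)\,1[i=i_0]$ is a bounded unbiased estimate of $E[\psi z_{i_0}]$. All expectations below are estimated from fresh trials. As long as the estimates are accurate, the procedures require polynomially many of them, each to inverse-polynomial accuracy. By Hoeffding's inequality and a union bound, polynomially many trials make all of them accurate with probability at least $1-\delta$. I assume this event from now on.

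### 2. Expectancy Models

The idea can be stated without estimates. Let $c(x)$ be the learner's expectation of $z(x)$, with the features copied correctly, and suppose $\eta=0$. The learner treats products of its own expectations as further cues, and corrects $c$ until no cue is correlated with the error $z-c$.

Suppose that $a_l\cdot c=g_l$ for all $l<j$. Then $g_j$ is a polynomial in $c$, and so is $g_j-a_j\cdot c$. This difference is therefore uncorrelated with $a_j\cdot(z-c)$. But it is equal to $a_j\cdot(z-c)$, so it vanishes. In this way correctness climbs the hierarchy, although the learner never identifies an intermediate gate.

The difficulty is that correlations can only be made small. An error multiplied by even a constant at each level would require exponentially many trials. Two lemmas prevent this. The first turns a small average error into a small pointwise error, at the price of a polynomial factor. The second squares the pointwise error, which more than repays that price.

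The first lemma is a form of the outlier removal of Blum, Frieze, Kannan, and Vempala (1998) and Dunagan and Vempala (2004).

**LEMMA 1.** *Let $\varphi$ map stimuli to $[-1,1]^m$. Suppose the learner can determine $\varphi(x)$, and membership in a set $G_0$, on each trial. Let $0<\lambda\le1$ and $K\ge(5m/\varepsilon)\ln(1+1/\lambda)$. With a number of estimates polynomial in $m$ and $\ln(1/\lambda)$, each to accuracy $\lambda/(10m)$, it can find $G\subseteq G_0$ such that $P(G_0\setminus G)\le\varepsilon$ and*
$$|w\cdot\varphi(x)|\le\sqrt K\,\bigl(\|w\cdot\varphi\|_G+\sqrt\lambda\,|w|\bigr)\qquad\text{for all }x\in G,\ w\in\mathbb R^m. \tag{1}$$
*Within $G_0$, the set $G$ is defined by polynomially many quadratic inequalities in $\varphi(x)$.*

*Proof.* Given $G_t$, put $\Sigma_t=E[1_{G_t}\varphi\varphi^{\mathsf T}]+\lambda I$. Let $S_t$ be a symmetric estimate of $\Sigma_t$ within $\lambda/10$ in operator norm, so that $0.9\,\Sigma_t\preceq S_t\preceq1.1\,\Sigma_t$. Define
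$$G_{t+1}=\{x\in G_t:\ \varphi^{\mathsf T}S_t^{-1}\varphi\le K/4\}.$$
Stop at the first $t$ for which $S_{t+1}\succeq S_t/2$, and put $G=G_{t+1}$.

The matrices $\Sigma_t$ decrease, and $\lambda^m\le\det\Sigma_t\le(1+\lambda)^m$. If the procedure does not stop at $t$, then in some direction $\Sigma_{t+1}$ is less than two thirds of $\Sigma_t$, so $\det\Sigma_{t+1}\le\frac23\det\Sigma_t$. There are therefore $O(m\ln(1+1/\lambda))$ rounds.

A stimulus removed in round $t$ has $\varphi^{\mathsf T}\Sigma_t^{-1}\varphi\ge K/5$. Applying $1-u\le-\ln u$ to eigenvalues gives
$$\tfrac K5\,P(G_t\setminus G_{t+1})\le\operatorname{tr}(I-\Sigma_t^{-1}\Sigma_{t+1})\le\ln\det\Sigma_t-\ln\det\Sigma_{t+1}.$$
Summing over $t$ yields $P(G_0\setminus G)\le\varepsilon$.

Finally, for $x\in G$ and the last value of $t$, the Cauchy–Schwarz inequality gives
$$(w\cdot\varphi)^2\le\tfrac K4\,w^{\mathsf T}S_tw\le\tfrac K2\,w^{\mathsf T}S_{t+1}w\le K\,w^{\mathsf T}\Sigma_{t+1}w ,$$
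which implies (1). ∎

The second lemma plays the part of von Neumann's (1956) restoring organ, though it is used only in the analysis.

**LEMMA 2.** *Let $h$ have degree at most $k$ and $|h|\le W$, and put $A=2^{k+2}(k+1)W$. There is a polynomial $p$ of degree at most $k+2$, with $|p|\le(k+1)W$, such that*
$$|p(u)-h(g)|\le A\rho^2$$
*whenever $g$ is a vector of signs and $\max_l|u_l-g_l|\le\rho\le1$.*

*Proof.* Take
$$p(u)=h(u)-\tfrac12\sum_l(u_l^3-u_l)\,\partial_lh(u).$$
The bound on $|p|$ follows from $\sum_l|\partial_lh|\le kW$. At $\pm1$ the function $(u^3-u)/2$ has value zero and derivative one. Hence $p(g)=h(g)$ and $\nabla p(g)=0$. Expanding a monomial of $p$ about $g$ produces at most $2^{k+2}$ terms of second or higher order, each of size at most $\rho^2$. ∎

I turn now to the learning model. Its state is an *expectancy* $c$, a function from stimuli to $[-1,1]^d$. Its *cues* are the $m=d^{k+2}$ products
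$$\varphi_\mu=c_{i_1}c_{i_2}\cdots c_{i_{k+2}} .$$
Its parameters are $K$ and $\tau$, where $1/\tau$ is an integer. Learning proceeds in blocks of trials.

**DEFINITION 3.** *An **expectancy model** of order $k$ is a learner satisfying the following axioms.*

*Initial State Axiom*

*I1. At the outset $c_1=1$, the next $n$ coordinates of $c$ are the features, and the rest are zero.*

*Attention Axiom*

*A1. At the start of each block a set $G$ is obtained from Lemma 1, using the current cues, $\lambda=\tau$, and the set of all stimuli as $G_0$.*

*Conditioning Axioms*

*C1. During the block each quantity $\Delta_{\mu i}=E[1_G\,\varphi_\mu\,(z_i-c_i)]$ is estimated within $\tau/4$.*

*C2. If some estimate has absolute value at least $3\tau/4$, one such estimate is chosen, with sign $\sigma$. The coordinate $c_i$ is replaced by $c_i+\sigma\frac\tau2\,1_G\,\varphi_\mu$, truncated to $[-1,1]$ and rounded to the nearest multiple of $\tau^2/32$. A new block then begins.*

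*C3. If there is no such estimate, learning stops.*

*Response Axiom*

*R1. After learning stops, the response to $x$ is the sign of $c_d(x)$ if $x\in G$. Otherwise the learner abstains.*

Axiom C2 is an error-correcting rule in the tradition of Rescorla and Wagner (1972). The repeated use of polynomials in earlier predictions goes back to Ivakhnenko (1971). Correcting a predictor until its error is uncorrelated with functions of its own output is the method of multicalibration (Hébert-Johnson et al., 2018; Gopalan et al., 2022), and the termination argument below is the usual one. What is new is the conclusion that can be drawn when the corrections stop.

**THEOREM 3.** *For every $k$ there is a constant $C_k$ with the following property. Let $f$ be the target of a polynomial hierarchy of order $k$ and weight $W$, of any size and depth. Let $z$ span the hierarchy with bound $B$ and error*
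$$\eta\le\frac{\varepsilon}{C_k\,W^2\,d^{k+2}\ln(dBW/\varepsilon)} .$$
*Then an expectancy model, with $K$ and $\tau$ depending only on $k,d,B,W,\varepsilon$, satisfies the following with probability at least $1-\delta$.*

*(i) It stops after a number of single-bit trials and computation steps polynomial in $d,B,W,1/\varepsilon$, and $\ln(1/\delta)$, the degree depending only on $k$. Each response also takes polynomial time.*

*(ii) It abstains with probability at most $\varepsilon$, and every response it gives equals $f(x)$.*

*Proof.* Let $A$ be as in Lemma 2, and set
$$R=AB^{k+2},\qquad K=\Bigl\lceil C'\,\frac m\varepsilon\ln\frac{dBW}\varepsilon\Bigr\rceil,\qquad\rho=\frac1{5A\sqrt K},\qquad\tau=\frac{\rho^4}{R^2}.$$
Since $\ln(1/\tau)$ grows only logarithmically with $K$, a sufficiently large $C'=C'(k)$ ensures that $K\ge(5m/\varepsilon)\ln(1+1/\tau)$. Choose $C_k$ so that the hypothesis implies $\eta\le\rho^2$.

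Consider first the number of blocks. The quantity $\sum_iE(z_i-c_i)^2$ is initially at most $d$. When C2 applies, $\sigma\Delta_{\mu i}\ge\tau/2$, so the additive step lowers this quantity by at least $\tau^2/2-\tau^2/4$. Truncation cannot raise it, and rounding raises it by at most $\tau^2/16$. There are thus at most $8d/\tau^2$ corrections.

Each correction computes the new value $c(x)$ from the old one by rational arithmetic, and the rounding keeps the numbers short. The current expectancy can therefore be evaluated in polynomial time by applying the stored corrections in order. This proves (i).

Now fix the final $c$ and $G$. We have $P(G)\ge1-\varepsilon$, inequality (1) with $\lambda=\tau$, and
$$|\Delta_{\mu i}|\le\tau\qquad\text{for all }\mu,i. \tag{2}$$
The first $n+1$ coordinates of $c$ have never changed, because their errors are zero. Put $u_j=a_j\cdot c$. I claim that for every $j$,
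$$|u_j-g_j|\le\rho\qquad\text{throughout }G. \tag{3}$$

This holds for the features. Suppose it holds for all indices below a gate $j$. Let $p_j$ be the polynomial obtained from $h_j$ by Lemma 2, and put
$$r=u_j-p_j(u_1,\dots,u_{j-1}).$$
As a polynomial in the coordinates of $c$, this has degree at most $k+2$ and coefficient sum at most $B+(k+1)WB^{k+2}\le R$. Since $c_1=1$, we may write $r=w\cdot\varphi$ with $|w|\le R$. We also have
$$r=a_j\cdot(c-z)+(a_j\cdot z-g_j)+\bigl(g_j-p_j(u_1,\dots,u_{j-1})\bigr).$$
By Lemma 2 and the inductive hypothesis, the last term has absolute value at most $A\rho^2$ on $G$.

Multiply this identity by $1_G\,r$ and take expectations. Using (2) for the first term and the Cauchy–Schwarz inequality for the others, we obtain
$$\|r\|_G^2\le RB\tau+(\eta+A\rho^2)\,\|r\|_G .$$
Here $RB\tau\le\rho^4$ and $\eta\le\rho^2$, so $\|r\|_G\le(A+2)\rho^2$. Because $\sqrt\tau\,|w|\le\rho^2$, inequality (1) gives $|r|\le\sqrt K(A+3)\rho^2$ throughout $G$. Hence on $G$
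$$|u_j-g_j|\le\sqrt K(A+3)\rho^2+A\rho^2\le5A\sqrt K\,\rho^2=\rho .$$

This proves (3). For the target it says that $|c_d-f|\le\rho<1$ on $G$, which gives (ii). ∎

The same set $G$ and the same tolerance $\rho$ serve for every gate. That is why neither the size nor the depth of the hierarchy enters the bound.

### 3. Multilayer Perceptrons

A threshold gate with many inputs is in general not a polynomial of low degree, so Theorem 3 does not cover networks of perceptrons. If their hidden units were labeled, each could be trained by the perceptron convergence theorem. I show next that an unknown linear mixture of the hidden units is enough.

On a *full trial* the learner sees $x$ and the whole vector $z(x)$, given as rational numbers of polynomial length. After training it must respond to $x$ alone.

A threshold unit can be learned from linear correlations if its estimated value is confined to $[-1,1]$ (compare Kalai & Sastry, 2009). We cannot impose this constraint directly, since the direction $a_j$ is unknown. The remedy is to predict the matrix $zz^{\mathsf T}$ by a positive semidefinite matrix. The identity $g_j^2=1$ is then learned as a by-product, and it supplies the constraint in all the hidden directions at once.

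**THEOREM 4.** *There is a constant $C$ with the following property. Let $f$ be the target of a perceptron hierarchy of weight $W$ and depth at most a known bound $L$. Let $z$ span the hierarchy uniformly with bound $B$ and error*
$$\eta\le\frac{\varepsilon}{C\,dLBW^3\ln(dLBW/\varepsilon)} .$$
*Then from full trials, in time polynomial in $d,L,B,W,1/\varepsilon$, and $\ln(1/\delta)$, a learner can find with probability at least $1-\delta$ a polynomial-time classifier of $x$ whose error is at most $\varepsilon$.*

*Proof.* Set
$$K=\Bigl\lceil C'\,\frac{dL}\varepsilon\ln\frac{dLBW}\varepsilon\Bigr\rceil,\qquad\kappa=\frac1{1600\,KBW^3},\qquad\tau=\frac{\kappa^2}{2B^4},\qquad\lambda=\frac\kappa B .$$
Choose $C'$ so that $K\ge(5dL/\varepsilon)\ln(1+1/\lambda)$, and choose $C$ so that $\eta\le\kappa$.

Let $\mathcal Q$ be the convex set of positive semidefinite $d\times d$ matrices $Q$ with $Q_{11}=1$ and all $Q_{ii}\le1$. It contains $Z=zz^{\mathsf T}$, whose first column is $z$. If $Q\in\mathcal Q$ has first column $c$, then the entries of $Q$ lie in $[-1,1]$, and the Cauchy–Schwarz inequality gives
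$$(a\cdot c)^2\le a^{\mathsf T}Qa\qquad\text{for all }a. \tag{4}$$

The learner works in stages $t=1,\dots,L$. Stage $t$ produces a function $c^t$, computable from $x$ alone, and a set $G_t$, membership in which can be decided on a full trial. Let $c^0$ be as in Axiom I1, and let $G_0$ be the set of all stimuli.

During stage $t$ the learner maintains a function $Q(x)\in\mathcal Q$, initially $\operatorname{diag}(1,0,\dots,0)$. The cues are the coordinates of $c^{t-1}$ and the entries of $Q$. For each cue $\psi$ and each entry $(i,l)$ it estimates
$$E\bigl[1_{G_{t-1}}\,\psi\,(Z-Q)_{il}\bigr] \tag{5}$$
within $\tau/4$. If an estimate has absolute value at least $3\tau/4$ and sign $\sigma$, the learner adds $\sigma\frac\tau2\psi(x)$ to that entry, for every $x$, and projects the result onto $\mathcal Q$ in the Frobenius norm. It suffices to find a point of $\mathcal Q$ with short rational entries within $\tau^2/(64d)$ of the projection. This takes polynomial time (Grötschel, Lovász, & Schrijver, 1988).

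Projection does not increase the distance to $Z$. As in Theorem 3, each correction therefore lowers $E[1_{G_{t-1}}\|Z-Q\|_F^2]$ by at least $\tau^2/8$. The corrections stop after at most $32d^2/\tau^2$ steps, and then all the quantities (5) have absolute value at most $\tau$.

Let $c^t$ be the first column of the final $Q$. Obtain $G_t\subseteq G_{t-1}$ from Lemma 1, with $\varphi=(z-c^t)/2$ and with $\varepsilon/L$ in place of $\varepsilon$. I claim that
$$|a_j\cdot c^t-g_j|\le\frac1{2W}\quad\text{on }G_t,\quad\text{for every }g_j\text{ of depth at most }t. \tag{6}$$

This is true for $t=0$. Assume it for $t-1$, fix $g=g_j$ of depth at most $t$, and write
$$G=G_{t-1},\qquad a=a_j,\qquad v=a\cdot c^t,\qquad b=a^{\mathsf T}Qa-1 .$$
The function $b$ is a linear combination of cues with coefficient sum at most $2B^2$. Moreover,
$$b=a^{\mathsf T}(Q-Z)a+\bigl((a\cdot z)^2-1\bigr),$$
and the last term has absolute value at most $3\eta$. The bound on (5) gives $\|b\|_G^2\le2B^4\tau+3\eta\|b\|_G$. Hence
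$$\|b\|_G\le4\kappa. \tag{7}$$

Let $\hat h$ be the result of substituting $a_l\cdot c^{t-1}$ for each variable $g_l$ in $h_j$. If $g$ is a feature, take $\hat h=a\cdot c^{t-1}$. In either case $\hat h$ is a linear combination of cues with coefficient sum at most $WB$. By the inductive hypothesis, $\frac12\le g\hat h\le2W$ on $G$.

By (4), $|v|\le1+|b|$, so $1-gv\ge-|b|$. Considering the two possible signs of $1-gv$, we find that on $G$
$$\hat h\,(g-v)=(g\hat h)(1-gv)\ge\tfrac12|g-v|-3W|b| .$$
On the other hand, $g-v=a\cdot(z-c^t)+(g-a\cdot z)$, so the bound on (5) gives
$$E[1_G\,\hat h\,(g-v)]\le WB^2\tau+2W\eta\le3W\kappa .$$
Together with (7), these inequalities yield $E[1_G|g-v|]\le30W\kappa$, and therefore $E[1_G|a\cdot(z-c^t)|]\le31W\kappa$.

Since $|a\cdot(z-c^t)|\le2B$, it follows that $\|a\cdot(z-c^t)\|_{G_t}\le8\sqrt{WB\kappa}$. Now apply (1) with $w=2a$. Throughout $G_t$,
$$|a\cdot(z-c^t)|\le10\sqrt{KWB\kappa}=\frac1{4W}.$$
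Adding $\eta\le1/(4W)$ proves (6).

The classifier is the sign of the last coordinate of $c^L(x)$. By (6) it is correct on $G_L$, and $P(G_L)\ge1-\varepsilon$. ∎

### 4. The Number of Tasks

A spanning scheme requires no design. Given a circuit with $s$ gates and a $q\times s$ matrix $M$ of signs, let the *scheme of $M$* consist of the conventional coordinates of Definition 2 together with the $q$ tasks
$$\frac1s\sum_{j=1}^sM_{ij}\,g_{n+j}(x),\qquad i=1,\dots,q .$$
Each of these gives equal weight to all gates, the deepest as well as the shallowest.

**THEOREM 5.** *Let $M$ be an $s\times s$ matrix of independent fair signs. With probability $1-O(s^{-1/2})$ over $M$, every circuit of fan-in two with $s$ gates is learned under every distribution, in the sense of Theorem 3, from single-bit trials of the scheme of $M$. The learner does not know $M$, and its time is polynomial in $n,s,1/\varepsilon$, and $\ln(1/\delta)$.*

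*Proof.* Rudelson and Vershynin (2008) show that the least singular value of $M$ is at most $t/\sqrt s$ with probability at most $O(t)+e^{-\Omega(s)}$. Take $t=s^{-1/2}$. Outside the exceptional event, the rows of $sM^{-1}$ have Euclidean length at most $s^2$. The scheme then spans the circuit with $B=s^3$ and $\eta=0$, and Theorem 3 applies. ∎

One might hope that a single such task would do, since it already involves every gate. I show that this is false under the following assumption, in which $0<\alpha<1$.

**Assumption P($\alpha$).** For all large $N$ there is a circuit $\Gamma:\{0,1\}^\ell\to\{0,1\}^{4\ell}$, with $\ell\le N$ and at most $N$ gates of fan-in two, whose output on a uniform input cannot be distinguished from uniform with advantage $2^{-N^\alpha}$ by circuits of size $2^{N^\alpha}$.

Subexponentially secure pseudorandom generators give P($\alpha$) for some $\alpha>0$. Exponentially secure generators of this stretch and of quasilinear size give it for every $\alpha<1$. In the latter case the next theorem shows that the number of tasks in Theorem 5 has the best possible exponent.

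**THEOREM 6.** *Assume P($\alpha$), and let $0<\beta<\alpha$. For infinitely many $s$ there is a distribution over circuits of fan-in two with $s$ gates such that the following holds for every $q\times s$ sign matrix $M$ with $q\le s^\beta$, fixed independently of the circuit. Under uniform stimuli, no learner running in time polynomial in $s$ predicts $f$ on a fresh stimulus with probability better than $1/2+o(1)$, even if it knows $M$ and receives full trials of the scheme of $M$.*

The construction and the argument are adapted from leakage-resilient cryptography (Dziembowski & Pietrzak, 2008; Faust, Pietrzak, & Schipper, 2012). I use two published facts. "Entropy" means average conditional min-entropy.

(a) Revealing $\nu$ bits lowers entropy by at most $\nu$. If $Y$ has entropy at least $h$ given $V$, and $H$ is an independent universal hash function with $\ell$ output bits, then $(V,H,H(Y))$ is within statistical distance $2^{(\ell-h)/2}$ of $(V,H,\text{uniform})$ (Dodis, Ostrovsky, Reyzin, & Smith, 2008).

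(b) Suppose circuits of size $S$ distinguish $X$ from $X'$ with advantage at most $\gamma$, and let $\Lambda$ be any $\nu$ bits jointly distributed with $X$. Then there are $\nu$ bits $\Lambda'$ jointly distributed with $X'$ such that circuits of size $S(\gamma2^{-\nu})^{O(1)}$ distinguish $(X,\Lambda)$ from $(X',\Lambda')$ with advantage at most $2\gamma$ (Gentry & Wichs, 2011).

*Proof.* Identify signs with bits, and let $n=\lceil\log_2^2N\rceil$. Choose a uniform key $Y_0\in\{0,1\}^{2\ell}$ and independent random Toeplitz maps $H_1,\dots,H_n$ from $2\ell$ bits to $\ell$ bits. These maps form a universal family, and fast polynomial multiplication computes them with $\ell(\log\ell)^{O(1)}$ gates.

The circuit has $n$ blocks. Block $t$ computes $\Gamma(H_t(Y_{t-1}))$ and selects one half, according to $x_t$, as the next key $Y_t$. The target is the first bit of $Y_n$. The description of $H_t$ is held in constant gates of block $t$, and $Y_0$ in constant gates of block 1. The wiring is fixed, and after padding $N\le s\le N(\log N)^{O(1)}$.

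Block $t$ contributes $q$ integers in $[-s,s]$ to the sums defining the tasks. Let $\Lambda_t$ list these integers for both values of $x_t$. It is a function of $Y_{t-1}$ and $H_t$ alone, and it has $\nu=O(q\log s)=o(N^\alpha)$ bits. Since $\Gamma$ resists exhaustive search, $\ell\ge N^\alpha-O(\log N)$. Thus $\nu\le\ell/2$ for large $N$.

With probability $1-o(1)$, no training stimulus agrees with the test stimulus in its first $n-1$ features. Fix stimuli with this property. From now on $Y_t$ and $\Lambda_t$ refer to the test stimulus, and $Y_t'$ is the half not selected in block $t$. Put
$$V_t=(H_i,\Lambda_i,Y_i')_{i\le t}.$$
All the training data can be computed efficiently from $V_{n-1}$ and $H_n$. Indeed, if a training stimulus first differs from the test stimulus at position $t$, the contributions of its first $t$ blocks are listed in $\Lambda_1,\dots,\Lambda_t$. Its remaining contributions and its label are determined by $Y_t'$ and the later hash functions.

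I claim that each pair $(V_t,Y_t)$ is indistinguishable from some pair $(\tilde V_t,\tilde Y_t)$ in which $\tilde Y_t$ has entropy at least $2\ell-\nu$ given $\tilde V_t$. More exactly, the advantage is at most $2t/N$ for circuits of size $2^{N^\alpha/2}-tN^{O(1)}$.

This is clear for $t=0$. For the inductive step, draw $H_t$ and run block $t$ on $\tilde Y_{t-1}$ in place of $Y_{t-1}$. This operation has polynomial size, so it preserves the previous bound on the advantage. Write $\Lambda$ for the resulting list of contributions, and put
$$X=\bigl(\tilde V_{t-1},H_t,\Gamma(H_t(\tilde Y_{t-1}))\bigr),\qquad X'=(\tilde V_{t-1},H_t,U),$$
where $U$ is independent and uniform.

By (a) and P($\alpha$), circuits of size $2^{N^\alpha}$ distinguish $X$ from $X'$ with advantage at most $2^{-\ell/4}+2^{-N^\alpha}\le1/N$. By (b), we may replace $(X,\Lambda)$ by some $(X',\Lambda')$ at a cost of $2/N$ in advantage against circuits of size $2^{N^\alpha/2}$. The selected half of $U$ is independent of the rest of $X'$. By (a), it retains entropy $2\ell-\nu$ when $\Lambda'$ is also revealed. This proves the claim.

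Apply the claim with $t=n-1$, and compare $X$ with $X'$ once more for block $n$. This time no contributions are revealed. Thus $(V_{n-1},H_n,Y_n)$ is indistinguishable, up to advantage $o(1)$ for polynomial-size circuits, from a triple whose last member is uniform and independent of the other two. The first bit of $Y_n$ therefore cannot be predicted from the training data with probability better than $1/2+o(1)$. ∎

### 5. The Role of the Teacher

Suppes's requirement of a carefully organized hierarchy contains two demands. One is that the target be reachable by small steps, each leaving some trace in the reinforcement. The other is that someone isolate these steps and put them in order.

Theorem 3 shows that the second demand can be dropped whenever the tasks span the steps. The learner then has only to remove the correlations between its errors and products of its own expectations. Theorem 6 shows that, under its assumption, the first demand is not enough by itself. Every step may influence every mixed task, and learning can still be infeasible if there are too few tasks.

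The results have definite limits. The polynomials have high degree, and I make no claim that they fit experimental learning curves. Random noise in Theorem 3 may be large, but systematic departures from linearity must be inverse-polynomially small, and I do not know whether a small constant error can be tolerated at arbitrary depth. Nor do I know whether Theorem 4 holds for single-bit trials. Finally, the learner acquires a way of computing the target without recovering the teacher's rules.
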